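# Convergence of time-dependent concordance estimators without a censoring model or a positivity bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-dependent Uno's C-index measures the discrimination of survival models whose predicted curves may cross. Faruk, Palczewski and Aivaliotis proved that it converges almost surely if censoring is independent of the covariates and the censoring survival function is bounded away from zero. We first remove the lower bound. We then introduce a history-stratified index that converges almost surely when the censoring hazard is an unknown measurable function of past, time-varying covariates, provided only that each individual has some chance of complete follow-up. When this proviso fails, we bound the limiting error and show that the bound cannot be improved. In particular, under covariate-dependent censoring, identifiability of the concordance probability does not guarantee that a consistent estimator exists. Under the assumptions of Faruk et al., the new index is asymptotically normal, and its asymptotic variance never exceeds that of their index.

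## 1 Introduction

In the Cox model [1] a single score ranks individuals for the whole follow-up, and Harrell's C-index [2] measures the quality of that ranking. Neural networks and forests produce rankings that change over time. Antolini et al. [3] therefore compared two predictions at the moment when the first of the two individuals has the event. The limits of both estimators depend on the censoring distribution. Uno et al. [4] corrected Harrell's index by inverse probability of censoring weighting (IPCW), and Faruk, Palczewski and Aivaliotis [5] did the same for Antolini's.

The main theorem of [5] states that the resulting time-dependent Uno's C-index converges almost surely. It assumes that censoring is independent of covariates and event times, and that the censoring survival function and its uniformly consistent estimator stay above a constant $\epsilon>0$. The first assumption fails when drop-out depends on a patient's condition. The second fails when entry is staggered and the whole follow-up is used.

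Several authors have relaxed independence for time-constant scores. Gerds et al. [6] use a correctly specified censoring model. Breum and Martinussen [7] obtain efficient estimators with baseline covariates, provided that the nuisance functions can be estimated fast enough. Komiyama and Matsuda [8] allow arbitrary dependence, at the price of identifying only an interval.

Strong laws without a lower bound are known, under independent censoring, for Kaplan–Meier (KM) integrals [9, 10] and KM U-statistics [11]. The latter sum over pairs of uncensored individuals, whereas Uno's index also uses the covariates of censored ones. Distribution-free consistency is known for censored regression with baseline covariates [12, Ch. 26].

This paper determines how far the theorem of [5] can be extended.

1. Under independent censoring, no lower bound is needed (Theorem 1).
2. With weights stratified by covariate history, convergence holds without a censoring model, smoothness or a uniform lower bound. If complete follow-up is impossible for some individuals, the limiting error obeys an explicit bound (Theorem 2).
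3. That bound is optimal, including its constant, and Theorem 1 has no counterpart for covariate-dependent censoring (Theorem 3).
4. Under the assumptions of [5], stratification can only reduce the asymptotic variance (Theorem 4).

Theorems 2 and 3 are the main results. The weights come from Efron's redistribution to the right [13], which Malani [14] and Murray and Tsiatis [15] adapted to longitudinal markers in order to estimate survival curves. Our contribution is their analysis for pairs under unlimited refinement of the strata.

Section 2 defines the measures and states the theorems. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Discrimination measures

Individual $i$ has an event time $T_i>0$, a censoring time $D_i>0$ and a vector-valued covariate process $Z_i$ with right-continuous paths. Baseline covariates are constant paths.

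Fix a finite horizon $T_{max}$. We replace $T_i$ by $T_i\wedge T_{max}$ and put $D_i=\infty$ if $D_i\ge T_{max}$. With this convention, $T_i<T_j$ already implies $T_i<T_{max}$. As in [5], individual $i$ is censored when $D_i\le T_i$. We observe $X_i=T_i\wedge D_i$, the censoring indicator and the path of $Z_i$ before $X_i$.

We call a function of $(t,Z)$ *predictable* if it is predictable for the filtration $\mathcal F_t=\sigma(Z(s):s\le t)$. For baseline covariates this just means measurable. A survival model is a predictable function $S(t;Z)$, and the target is

$$
\mathrm C=\mathbb E[K_{12}\mid T_1<T_2],\qquad K_{ij}=I_{\{S(T_i;Z_i)<S(T_i;Z_j)\}}.
$$

Write $G_i(t)=\mathbb P(D_i>t\mid Z_i,T_i)$. We use the following conditions.

- **(R1)** The triples $(Z_i,T_i,D_i)$ are i.i.d.
- **(R2)** $D_i$ is independent of $(Z_i,T_i)$, so that $G_i=G$.
- **(R2′)** For some $\sigma$-finite measure $\nu$ and some predictable $\lambda\ge0$, both unknown,
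$$\mathbb P(D_i\in dt\mid Z_i,T_i)=G_i(t-)\,\lambda(t,Z_i)\,\nu(dt)\quad\text{on }(0,T_i].$$

**Remark 1.** Condition (R2′) covers continuous time, discrete time and mixtures of the two. It contains (R2) for every $G$: take for $\nu$ the law of $D_i$. Ties are allowed throughout.

For $i\ne j$ put

$$
T_{ij}=T_i\wedge T_j,\qquad O_{ij}=I_{\{D_i\wedge D_j>T_{ij}\}},\qquad \pi_{ij}=G_i(T_{ij})G_j(T_{ij}).
$$

Thus $O_{ij}$ indicates that the outcome of the comparison is observed, and $\pi_{ij}$ is the conditional probability of this. Define

$$
B=\mathbb P(T_1<T_2,\ \pi_{12}>0),\qquad \delta=\tfrac12\,\mathbb P(\pi_{12}=0).
$$

We always assume $B>0$, since otherwise no usable pair is ever observed. If $G_1(T_1)>0$ a.s., then $\delta=0$.

### 2.1 Existing Discrimination Measures

For an array of weights $v=(v_{ij})$, and with $0/0=0$, let

$$
\mathcal C_n(v)=\frac{\sum_{i\ne j}v_{ij}K_{ij}I_{\{T_i<T_j\}}}{\sum_{i\ne j}v_{ij}I_{\{T_i<T_j\}}}.
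$$

Antolini's estimator has $v_{ij}=O_{ij}$. The ideal IPCW weights $w_{ij}=O_{ij}/\pi_{ij}$ are unknown. They satisfy

$$
\mathbb E[w_{12}f]=\mathbb E[f\,I_{\{\pi_{12}>0\}}]\tag{1}
$$

for every bounded function $f$ of $(Z_1,T_1,Z_2,T_2)$.

Given an estimator $g_n$ of $G$, time-dependent Uno's C-index $\widehat{\mathrm C}^w_n(g_n)$ has $v_{ij}=O_{ij}/g_n(T_{ij})^2$. We write $\widehat{\mathrm C}^w_n$ when $g_n$ is the KM estimator

$$
\widehat G_n(t)=\prod_{s\le t}\Big(1-\frac{\#\{j:D_j=s\le T_j\}}{\#\{j:X_j\ge s\}}\Big).
$$

Faruk et al. [5] prove that $\widehat{\mathrm C}^w_n(g_n)\to\mathrm C$ a.s. under (R1) and (R2), if $g_n$ and $G$ are survival functions bounded below by $\epsilon>0$ and $g_n\to G$ uniformly a.s. They remark that the bound could be relaxed to $G(T_{max}-)>0$ by placing a vanishing floor under the estimator.

### 2.2 Time-Dependent Uno's C-index without a Lower Bound

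Neither that condition nor a floor is required. Let $H(t)=\mathbb P(T_1\ge t)\,G(t)$.

**Theorem 1 (Convergence under Independent Censoring).** *Assume (R1) and (R2). Then*

$$
\widehat{\mathrm C}^w_n\overset{a.s.}{\longrightarrow}\mathbb E[K_{12}\mid T_1<T_2,\ G(T_1)>0].
$$

*In particular, the limit is $\mathrm C$ whenever $G(t)>0$ for all $t<T_{max}$. The same holds for $\widehat{\mathrm C}^w_n(g_n)$ if, almost surely,*

- *(a) $g_n\to G$ uniformly on $\{t<T_{max}:H(t)\ge\epsilon\}$ for every $\epsilon>0$, and*
- *(b) $g_n\ge c\min(G,\widehat G_n)$ for some $c>0$ and all large $n$.*

**Remark 2.** The hypotheses of [5] imply (a), and they imply (b) with $c=\epsilon$. Theorem 1 therefore contains their theorem. The restriction to $G(T_1)>0$ is unavoidable, because the data say nothing about the order of events that occur after everyone has been censored.

### 2.3 History-Stratified Uno's C-index

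Fix an enumeration of all questions of the form "is a given coordinate of $Z(s)$ at most $x$?", with $s\in[0,T_{max})$ and $x$ rational. For baseline covariates the questions with $s=0$ suffice. At sample size $n$ we use the first $k_n$ questions. Let $m_n\le2^{k_n}$ be the number of possible lists of answers.

Individuals $i$ and $j$ are in the same *cell* at time $t$, written $i\sim_tj$, if they agree on those of the $k_n$ questions that concern times $s<t$. As time passes, cells split and never merge. Define

$$
\widehat G_{n,i}(t)=\prod_{s\le t}\Big(1-\frac{\#\{j\sim_si:\ D_j=s\le T_j\}}{\#\{j\sim_si:\ X_j\ge s\}}\Big),\qquad t\le X_i.
$$

The *history-stratified Uno's C-index* is

$$
\widehat{\mathrm C}^h_n=\mathcal C_n(\widehat w),\qquad \widehat w_{ij}=\frac{O_{ij}}{\widehat G_{n,i}(T_{ij})\,\widehat G_{n,j}(T_{ij})}.
$$

It uses only observed data, and the denominator of $\widehat w_{ij}$ is positive whenever $O_{ij}=1$. For $k_n=0$ it equals $\widehat{\mathrm C}^w_n$.

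**Theorem 2 (Convergence under History-Dependent Censoring).** *Assume (R1) and (R2′). Let $k_n\to\infty$ and $m_n\log n/n\to0$. Then*

$$
\limsup_{n\to\infty}\big|\widehat{\mathrm C}^h_n-\mathrm C\big|\le\frac{\delta}{B+\delta}\quad\text{a.s.}\tag{2}
$$

*If $\delta=0$, and in particular if $G_1(T_1)>0$ a.s., then $\widehat{\mathrm C}^h_n\to\mathrm C$ a.s. In that case also*

$$
\sup_S\big|\widehat{\mathrm C}^h_n-\mathcal C_n(w)\big|\overset{a.s.}{\longrightarrow}0,\tag{3}
$$

*where the supremum is over all survival models.*

**Remark 3.** One choice, such as $k_n=\lfloor\frac13\log_2n\rfloor$, works for all distributions. The inverse probability $1/G_1(T_1)$ need not have any finite moment.

**Remark 4.** By (3), estimating the weights has no effect in the limit even if the model is tuned on the test data. Any overfitting that remains would also occur with the ideal weights.

Suppose that $G_i(t)>0$ for all $t<T_{max}$. Then $\mathrm C$ is identified, although $\delta$ may be positive because $G_i(T_{max}-)$ may vanish. Theorem 1 suggests that a better estimator might still be consistent. We show that none is.

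Let $T_{max}=1$ and $S(t;z)=e^{-t/z}$. Let $\mathcal P$ be the class of laws with $B>0$ that satisfy (R2′), have a single baseline covariate uniform on $(0,1)$, and have $G_i(t)=G(t\mid Z_i)$ with $G(t\mid z)>0$ for all $t<1$ and all $z$. On $\mathcal P$ the law of the observed data determines the conditional hazard of $T_i$ on $(0,1)$, and hence determines $\mathrm C$.

**Theorem 3 (Optimality of the Limiting Error).** *Let $\widetilde{\mathrm C}_n$ be any sequence of estimators that converges in probability to $\mathrm C$ under every law in $\mathcal P$ with $\inf_zG(1\mid z)>0$. For all $b,d,\eta>0$ with $b+d\le\frac12$, there is a law in $\mathcal P$ with $|B-b|\le\eta$, $|\delta-d|\le\eta$ and*

$$
\limsup_{n\to\infty}\mathbb P\Big(\big|\widetilde{\mathrm C}_n-\mathrm C\big|\ge\frac d{b+d}-\eta\Big)=1.
$$

*In particular, no sequence of estimators is consistent under every law in $\mathcal P$.*

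**Remark 5.** We always have $B+\delta\le\frac12$, so (2) is sharp over the whole range of $(B,\delta)$. Robins and Ritov [16] showed that *uniform* consistency can fail when missingness depends arbitrarily on continuous covariates. We borrow their device of hiding a mixture in fine covariate cells, and iterate it in the manner of slow-rate constructions [12, Ch. 3]. Theorem 3 excludes even *pointwise* consistency.

### 2.4 Relationship between the Stratified and Unstratified Indices

Under (R2) both indices are consistent, and we can compare their precision. Let $\phi_{ij}=(K_{ij}-\mathrm C)I_{\{T_i<T_j\}}$ and

$$
a(t)=\mathbb E\big[(\phi_{12}+\phi_{21})I_{\{T_2\ge t\}}\mid Z_1,T_1\big].
$$

Put $a^w(t)=\mathbb E[a(t)\mid T_1\ge t]$ and $a^h(t)=\mathbb E[a(t)\mid T_1\ge t,\ (Z_1(s))_{s<t}]$.

**Theorem 4 (Asymptotic Normality).** *Assume (R1), (R2) and $\mathbb E[G(T_1)^{-q}]<\infty$ for some $q>1$. Let $k_n\to\infty$ and $m_n=o(n^{(q-1)/(2q)})$. For $\bullet\in\{w,h\}$, $\sqrt n(\widehat{\mathrm C}^\bullet_n-\mathrm C)$ converges in distribution to $N(0,\sigma_\bullet^2)$, where*

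$$
B^2\sigma_\bullet^2=\mathbb E[a(0)^2]+\int_{\{G>0\}}\mathbb E\big[(a(t)-a^\bullet(t))^2I_{\{T_1\ge t\}}\big]\,d\frac1{G(t)}.
$$

*Consequently,*

$$
\sigma_w^2-\sigma_h^2=\frac1{B^2}\int_{\{G>0\}}\mathbb E\big[(a^h(t)-a^w(t))^2I_{\{T_1\ge t\}}\big]\,d\frac1{G(t)}\ \ge\ 0.
$$

**Remark 6.** Under the assumptions of [5] every $q$ is admissible, so the choice in Remark 3 applies. The variance $\sigma_h^2$ has the form of the semiparametric bound of Robins and Rotnitzky [17]. Hirano et al. [18] showed, under smoothness conditions, that nonparametrically estimated weights attain such bounds for treatment effects. Theorem 4 uses no smoothness.

## 3 Worked Examples

### 3.1 Example 1: No Lower Bound

Uniform entry during a study of length $T_{max}$ gives $G(t)=1-t/T_{max}$. This is excluded in [5] and covered by Theorem 1.

Now let $Z_i$ be a Brownian marker and let the censoring hazard be $e^{Z_i(t)}$. Then (R2) fails and $G_i(T_i)$ need not be bounded away from zero. It is positive a.s., so Theorem 2 gives convergence for every model $S$.

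### 3.2 Example 2: Two Periods

Let $T_i\in\{1,2\}$ and $T_{max}=2$. Take $Z_i$ uniform on $\{0,1\}$, $\mathbb P(T_i=1\mid Z_i)=\frac14+\frac12Z_i$, and a model that ranks $Z_i=1$ as riskier. Then $\mathrm C=\frac34\cdot\frac34=\frac9{16}$.

Suppose that only individuals with $Z_i=1$ are censored, with probability $\frac23$ in the first period. The pooled weights cancel, and $\widehat{\mathrm C}^w_n\to\frac12\cdot\frac9{10}=\frac9{20}$. By contrast, $\widehat{\mathrm C}^h_n\to\frac9{16}$.

For any two-period law with baseline covariates, independent censoring at time 1 and $\sigma_w>0$, Theorem 4 gives

$$
\frac{\sigma_h^2}{\sigma_w^2}=1-(1-G(1))\,\frac{\operatorname{Var}\mathbb E[a(0)\mid Z_1]}{\operatorname{Var}a(0)}.
$$

The gain grows with the censoring rate and with the information in the covariates.

## 4 Discussion

Positivity plays different roles under the two kinds of censoring. Under independent censoring, $G(t)>0$ before the horizon is enough for the original index. Under covariate-dependent censoring the corresponding condition is not enough for any estimator, whereas a positive probability of complete follow-up is enough, however small that probability may be. Neither case needs a uniform $\epsilon$.

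The proof in [5] controls large weights by bounding them and applying a uniform law for U-processes. We use instead that redistribution never creates mass. Once almost no weight is too small, the excess weight cannot be more than the share of pairs that could never have been observed.

Theorem 2 gives no rate, and convergence may be slow with many covariates. When the nuisance functions can be estimated well, debiased methods such as [7] give root-$n$ inference under covariate-dependent censoring, which Theorem 4 does not cover. Condition (R2′) excludes dependence on unrecorded factors, and it excludes censoring atoms whose location varies continuously between individuals. We have not studied finite-sample performance numerically.

## References

1. Cox DR. Regression models and life-tables. *J R Stat Soc B.* 1972;34:187–220.
2. Harrell FE, Califf RM, Pryor DB, Lee KL, Rosati RA. Evaluating the yield of medical tests. *JAMA.* 1982;247:2543–2546.
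3. Antolini L, Boracchi P, Biganzoli E. A time-dependent discrimination index for survival data. *Stat Med.* 2005;24:3927–3944.
4. Uno H, Cai T, Pencina MJ, D'Agostino RB, Wei LJ. On the C-statistics for evaluating overall adequacy of risk prediction procedures with censored survival data. *Stat Med.* 2011;30:1105–1117.
5. Faruk A, Palczewski J, Aivaliotis G. A new discrimination measure for assessing predictive performance of non-linear survival models. arXiv:2504.05630.
6. Gerds TA, Kattan MW, Schumacher M, Yu C. Estimating a time-dependent concordance index for survival prediction models with covariate dependent censoring. *Stat Med.* 2013;32:2173–2184.
7. Breum MS, Martinussen T. Efficient nonparametric estimators of discrimination measures with censored survival data. arXiv:2409.05632.
8. Komiyama Y, Matsuda Y. Partial identification of the concordance index under dependent right censoring. arXiv:2612.19909.
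9. Stute W, Wang JL. The strong law under random censorship. *Ann Stat.* 1993;21:1591–1607.
10. Stute W. Consistent estimation under random censorship when covariables are present. *J Multivariate Anal.* 1993;45:89–103.
11. Bose A, Sen A. The strong law of large numbers for Kaplan–Meier U-statistics. *J Theor Probab.* 1999;12:181–200.
12. Györfi L, Kohler M, Krzyżak A, Walk H. *A Distribution-Free Theory of Nonparametric Regression.* Springer; 2002.
13. Efron B. The two sample problem with censored data. *Proc Fifth Berkeley Symp.* 1967;4:831–853.
14. Malani HM. A modification of the redistribution to the right algorithm using disease markers. *Biometrika.* 1995;82:515–526.
15. Murray S, Tsiatis AA. Nonparametric survival estimation using prognostic longitudinal covariates. *Biometrics.* 1996;52:137–151.
16. Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat Med.* 1997;16:285–319.
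17. Robins JM, Rotnitzky A. Recovery of information and adjustment for dependent censoring using surrogate markers. In: *AIDS Epidemiology: Methodological Issues.* Birkhäuser; 1992:297–331.
18. Hirano K, Imbens GW, Ridder G. Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica.* 2003;71:1161–1189.
19. Serfling RJ. *Approximation Theorems of Mathematical Statistics.* Wiley; 1980.
20. Gill RD. *Censoring and Stochastic Integrals.* Mathematical Centre Tracts 124; 1980.
21. Gill RD, Johansen S. A survey of product-integration with a view toward application in survival analysis. *Ann Stat.* 1990;18:1501–1555.

## Appendix A: Proofs of the Convergence Results

Besides standard martingale theory, we use two published limit theorems.

**Theorem A (Hoeffding; see [19, Ch. 5]).** *Let $x_1,x_2,\dots$ be i.i.d. and let $f_{ij}=f(x_i,x_j)$ be integrable. Then $n^{-2}\sum_{i\ne j}f_{ij}\to\mathbb Ef_{12}$ a.s. If $f$ is bounded and $\mathbb Ef_{12}=0$, then*

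$$n^{-2}\sum_{i\ne j}f_{ij}=n^{-1}\sum_i\bar f(x_i)+O_P(1/n),\qquad \bar f(x)=\mathbb E[f(x,x_2)+f(x_2,x)].$$

**Theorem B (a special case of Stute [10]).** *Let $(\Theta_i,x_i)$ be i.i.d. with $\Theta_i\in[0,1]$. Censor the $\Theta_i$ by i.i.d. uniform variables $U_i$ on $(0,1)$, independent of these pairs. Let $\widehat\Gamma_n$ be the KM estimator of the censoring survival function. For bounded measurable $f$,*

$$
\frac1n\sum_i\frac{I_{\{\Theta_i<U_i\}}f(x_i)}{\widehat\Gamma_n(\Theta_i)}\overset{a.s.}{\longrightarrow}\mathbb E[f(x_1)I_{\{\Theta_1<1\}}].
$$

### A.1 Properties of Product-Limit Weights

**Lemma 1.** *Let $(x_j,e_j)$, $j\le n$, be i.i.d. in $[0,\infty)\times\{0,1\}$. Put $Y(t)=\#\{j:x_j\ge t\}$, $N(t)=\#\{j:x_j\le t,\ e_j=1\}$, $\widehat\Lambda=\int dN/Y$ and $\Lambda(dt)=\mathbb P(x_1\in dt,e_1=1)/\mathbb P(x_1\ge t)$. For $y\ge1$ and $0<\epsilon\le1$,*

$$
\mathbb P\Big(\sup_{t:\,Y(t)\ge y}|\widehat\Lambda(t)-\Lambda(t)|>\epsilon\Big)\le2e^{-\epsilon^2y/8}.
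$$

*Proof.* The compensator of $N$ is $\int Y\,d\Lambda$. Given the past, its jump at an atom $s$ of $\Lambda$ is binomial with parameters $Y(s)$ and $\Lambda\{s\}$, and its other jumps have size one [20]. Let $p=\pm\epsilon y/4$. Since $(1+p\Lambda\{s\}/Y)^Y\le e^{p\Lambda\{s\}}$, the process

$$
\mathcal E(t)=\exp\int_0^tI_{\{Y\ge y\}}\big[\log(1+p/Y)\,dN-p\,d\Lambda\big]
$$

is a supermartingale with mean at most one.

The $r$-th largest $x_j$ has $Y(x_j)\ge r$. Hence

$$\int I_{\{Y\ge y\}}Y^{-2}\,dN\le\sum_{r\ge1}\max(r,y)^{-2}\le2/y.$$

Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain $\log\mathcal E(t)\ge p(\widehat\Lambda-\Lambda)(t)-2p^2/y$ whenever $Y(t)\ge y$. On the event in the statement, one of the two supermartingales therefore exceeds $e^{\epsilon^2y/8}$. The maximal inequality completes the proof. ∎

**Lemma 2.** *Let $\Lambda,\Lambda'$ be finite measures on $(0,t]$ with atoms at most one. Then*

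$$\Big|\prod_{(0,t]}(1-d\Lambda')-\prod_{(0,t]}(1-d\Lambda)\Big|\le2\sup_{s\le t}|\Lambda'(s)-\Lambda(s)|.$$

*Proof.* By Duhamel's equation [21], the difference is $-\int_{(0,t]}f_1f_2\,d(\Lambda'-\Lambda)$, where $f_1(s)=\prod_{(0,s)}(1-d\Lambda')$ and $f_2(s)=\prod_{(s,t]}(1-d\Lambda)$. Both functions are monotone with values in $[0,1]$. So $f_1f_2=\int_0^1\!\int_0^1I_{\{f_1>x,\,f_2>y\}}\,dx\,dy$ is an average of indicators of intervals. On each interval, $\Lambda'$ and $\Lambda$ differ by at most twice the supremum. ∎

**Lemma 3 (Conservation of Mass).** *For every sample and every $k_n$, $\sum_{i\ne j}\widehat w_{ij}\le n^2$. Also, $\#\{j:X_j>t\}\le n\widehat G_n(t)$.*

*Proof.* Give each individual under observation the mass $1/\widehat G_{n,i}$. The initial total is $n$. Members of a cell have equal masses, because they shared a cell at all earlier times. When $d$ of its $y$ members are censored, the remaining masses are multiplied by $y/(y-d)$. The mass of the cell is thus preserved, or lost if $d=y$.

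Let $x_t$ be the mass at time $t$ of the individuals with $T_i=t<D_i$, and let $x'_t$ be the mass of those with $X_i>t$. Then $x'_t\le n-\sum_{s\le t}x_s$, which for $k_n=0$ gives the second claim. Grouping pairs by $T_{ij}$,

$$
\sum_{i\ne j}\widehat w_{ij}\le\sum_t(x_t^2+2x_tx'_t)\le\sum_t\Big[\Big(n-\sum_{s<t}x_s\Big)^2-\Big(n-\sum_{s\le t}x_s\Big)^2\Big]\le n^2.\qquad∎
$$

**A change of time.** Under (R2), ties among censoring times can be removed. Let $\xi_i$ be i.i.d. standard exponential variables, independent of all $(Z_j,T_j)$. Put

$$\ell(t)=-\log G(t),\qquad t(u)=\inf\{t\le T_{max}:\ell(t)\ge u\},\qquad L_i=\ell(T_i),$$

with $\inf\emptyset=\infty$. Since $t(u)\le t$ if and only if $u\le\ell(t)$, we may take $D_i=t(\xi_i)$. Then $i$ is censored if and only if $\xi_i\le L_i$.

On the $u$-scale, $i$ is at risk when $\xi_i\wedge L_i\ge u$, and its cell is the one it has at time $t(u)$. Suppose that $d$ of the $y$ members of a cell are censored at the same original time. On the $u$-scale they are censored one by one, with $y,y-1,\dots,y-d+1$ members at risk. The corresponding KM factors multiply to $1-d/y$. Hence the KM estimator on the $u$-scale, evaluated at $\ell(t)$, equals the original one at $t$.

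### A.2 Convergence of Time-Dependent Uno's C-index

*Proof of Theorem 1.* We first check that $\widehat G_n$ satisfies (a); condition (b) is trivial for it. By the Glivenko–Cantelli theorem, eventually at least $n\epsilon/2$ individuals are at risk throughout $\{H\ge\epsilon\}$. Lemmas 1 and 2 and the Borel–Cantelli lemma then give (a).

Now let $g_n$ satisfy (a) and (b). We claim that

$$
\frac1{n^2}\sum_{i\ne j}O_{ij}I_{\{T_i<T_j\}}\big|g_n(T_i)^{-2}-G(T_i)^{-2}\big|\overset{a.s.}{\longrightarrow}0.\tag{4}
$$

By (a), the terms with $H(T_i)\ge\epsilon$ contribute $o(1)$. By (b), the absolute value in every term is at most $(1+c^{-2})(G^{-2}+\widehat G_n^{-2})(T_i)$. Put

$$\beta(\epsilon)=\mathbb P(H(T_1)<\epsilon,\ G(T_1)>0).$$

By Theorem A and (1), the $G^{-2}$ terms with $H(T_i)<\epsilon$ have limit at most $\beta(\epsilon)$. By Lemma 3, the corresponding $\widehat G_n^{-2}$ terms total at most

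$$
\frac1n\sum_i\frac{I_{\{T_i<D_i\}}I_{\{H(T_i)<\epsilon\}}}{\widehat G_n(T_i)}.
$$

This tends a.s. to $\beta(\epsilon)$, by the change of time and Theorem B with $\Theta_i=1-G(T_i)$, $U_i=1-e^{-\xi_i}$ and $x_i=T_i$.

Since $\mathbb P(T_2\ge T_1\mid T_1)>0$ a.s., $\beta(\epsilon)\to0$ as $\epsilon\to0$. This proves (4). We may therefore replace $g_n$ by $G$ in the numerator and denominator, and Theorem A with (1) gives the limit. ∎

### A.3 Convergence of the History-Stratified Index

**Lemma 4.** *Under the assumptions of Theorem 2, for every $\epsilon\in(0,1)$,*

$$\frac1n\,\#\Big\{i\le n:\ \sup_{t\le X_i}|\widehat G_{n,i}(t)-G_i(t)|>\epsilon\Big\}\overset{a.s.}{\longrightarrow}0.$$

*Proof. Step 1: approximation.* After absorbing a density into $\lambda$, we may assume that $\nu$ is finite. Consider the finite measure $\mathsf m=I_{\{X_1\ge t\}}\,\nu(dt)\,d\mathbb P$. By (R2′), $\int\lambda\,d\mathsf m=\mathbb P(D_1\le T_1)\le1$.

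Let $\mathcal A_k$ be the $\sigma$-field generated by $t$ and by the cell of $Z_1$ at time $t$ when $k$ questions are used. These $\sigma$-fields increase, and their union generates the predictable $\sigma$-field. Indeed, the latter is generated by the sets $(s,T_{max}]\times E$ with $E\in\mathcal F_s$. For rational $s'>s$, right-continuity shows that $E$ is measurable with respect to the questions about times up to $s'$. So $(s',T_{max}]\times E\in\sigma(\bigcup_k\mathcal A_k)$, and we let $s'\downarrow s$.

By martingale convergence, $\lambda_k=\mathbb E_{\mathsf m}[\lambda\mid\mathcal A_k]$ tends to $\lambda$ in $L^1(\mathsf m)$. Thus

$$r_{n,i}=\int_{(0,X_i]}|\lambda_{k_n}-\lambda|(t,Z_i)\,\nu(dt)$$

satisfies $\mathbb Er_{n,1}\to0$. For each $n$ the $r_{n,i}$ are i.i.d. By Hoeffding's inequality and the Borel–Cantelli lemma, the proportion of $i\le n$ with $r_{n,i}>\epsilon/4$ tends to zero a.s.

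*Step 2: estimation.* Fix one of the $m_n$ lists of answers. Let $\tau_j$ be the earliest time of a question on which individual $j$ disagrees with the list, with $\tau_j=\infty$ if there is none. Then $j$ is in the cell of the list at time $t$ exactly when $t\le\tau_j$.

The pairs $(X_j\wedge\tau_j,\ I_{\{D_j\le T_j\wedge\tau_j\}})$ are i.i.d. By (R2′), their hazard measure in the sense of Lemma 1 is

$$\mathbb E[\lambda(t,Z_1)\mid X_1\wedge\tau_1\ge t]\,\nu(dt).$$

For an individual $i$ whose full path gives this list of answers, that measure is $\lambda_{k_n}(t,Z_i)\nu(dt)$, and $\widehat G_{n,i}=\prod(1-d\widehat\Lambda)$ on $(0,X_i]$.

Take $y_n=(n\log n/m_n)^{1/2}$, so that $y_n/\log n\to\infty$ and $m_ny_n/n\to0$. Apply Lemma 1, a union bound over the lists and the Borel–Cantelli lemma. Almost surely, for all large $n$ and all lists, $|\widehat\Lambda-\Lambda|\le\epsilon/4$ wherever $Y\ge y_n$.

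For each list, fewer than $y_n$ individuals with that list have $Y(X_i)<y_n$, since all of them are at risk at the smallest of their times $X_i$. So at most $m_ny_n=o(n)$ individuals are exceptional in this way.

*Step 3.* For all but $o(n)$ individuals, the estimated cumulative hazard is therefore within $\epsilon/2$ of $\int_0^t\lambda(s,Z_i)\nu(ds)$ throughout $(0,X_i]$. The product integral of the latter is $G_i$, so Lemma 2 completes the proof. ∎

**Corollary 1.** *Under the same assumptions, $n^{-2}\sum_{i\ne j}(w_{ij}-\widehat w_{ij})^+\to0$ a.s.*

*Proof.* Put

$$w^\epsilon_{ij}=\frac{O_{ij}}{(G_i(T_{ij})+\epsilon)(G_j(T_{ij})+\epsilon)}\le\min(w_{ij},\epsilon^{-2}).$$

If neither $i$ nor $j$ is counted in Lemma 4, then $\widehat w_{ij}\ge w_{ij}^\epsilon$. Hence

$$(w_{ij}-\widehat w_{ij})^+\le w_{ij}-w_{ij}^\epsilon+\epsilon^{-2}I_{\{i\text{ or }j\text{ is counted}\}}.$$

By Lemma 4 and Theorem A, the upper limit of the average is at most $\mathbb E[w_{12}-w_{12}^\epsilon]$. This tends to zero with $\epsilon$, by dominated convergence. ∎

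*Proof of Theorem 2.* Consider the three functions

$$K_{ij}I_{\{T_i<T_j\}},\qquad(1-K_{ij})I_{\{T_i<T_j\}},\qquad I_{\{T_i=T_j\}}.$$

Let $\widehat A_1,\widehat A_2,\widehat A_3$ be their sums over $i\ne j$ with weights $\widehat w_{ij}/n^2$. Let $A_1,A_2,A_3$ be their expectations restricted to $\{\pi_{ij}>0\}$, so that $A_1+A_2=B$.

Corollary 1, Theorem A and (1) give $\liminf\widehat A_r\ge A_r$ a.s. for each $r$. The weights are symmetric, so Lemma 3 and the definition of $\delta$ give

$$2\widehat A_1+2\widehat A_2+\widehat A_3\le1,\qquad2A_1+2A_2+A_3=1-2\delta.$$

Every limit point of $(\widehat A_1,\widehat A_2)$ therefore has the form $(A_1+x_1,A_2+x_2)$ with $x_1,x_2\ge0$ and $x_1+x_2\le\delta$. The unrestricted expectations of the first two functions have this form too, because $\mathbb P(T_1<T_2,\pi_{12}=0)\le\delta$. For all such $x_1,x_2$,

$$\frac{A_1}{B+\delta}\le\frac{A_1+x_1}{B+x_1+x_2}\le\frac{A_1+\delta}{B+\delta}.$$

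So $\mathrm C$ and all limit points of $\widehat{\mathrm C}^h_n$ lie in one interval of length $\delta/(B+\delta)$. This proves (2).

Finally, $|\widehat w-w|=(\widehat w-w)+2(w-\widehat w)^+$. Lemma 3 and Corollary 1 thus give $\limsup n^{-2}\sum_{i\ne j}|\widehat w_{ij}-w_{ij}|\le2\delta$. This sum does not involve $S$, and $B>0$, so (3) follows when $\delta=0$. ∎

### A.4 Optimality of the Limiting Error

*Proof of Theorem 3.* We build one law that, along a sequence of sample sizes, is mistaken for laws with much lower concordance.

Choose $0<z_0\le z_1<1$ with $(1-z_0)^2=1-2b$ and $(z_1-z_0)^2=1-2(b+d)$. In all laws below, $T$ is a function of $Z$, and

$$(T,D)=(Z/2,\infty)\ \text{ if }Z\le z_0,\qquad(T,D)=(1,\infty)\ \text{ if }z_0<Z\le z_1.$$

Pairs with $T_1<T_2$ and $Z_1\le z_0$ have probability $b$, and all of them are concordant.

Let $s_k=1-2^{-k}$ and $t_k(z)=s_{k+1}-z(s_{k+1}-s_k)$. The function $t_k$ is decreasing with values in $(s_k,s_{k+1})$. Censoring will occur only at the times $s_k$, so (R2′) holds with a counting measure $\nu$.

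Fix a small $\epsilon_1>0$ and put $\gamma=(b+5\epsilon_1)/(b+d)$. We choose inductively integers $n_1<n_2<\cdots$ and disjoint sets $E_k\subset(z_1,1)$ of length $|E_k|\le2\epsilon_k$, where $\epsilon_{k+1}=\epsilon_k/(2n_k)$. Note that $\sum_{j\ge k}|E_j|\le4\epsilon_k$. Once $E_j$ has been chosen, all later laws have $(T,D)=(t_j(Z),\infty)$ on $E_j$.

Let $D^\circ$ take values in $\{s_1,s_2,\dots\}$ with $\mathbb P(D^\circ>s_j)=\epsilon_{j+1}$. The law $\mu_k$ of $D^\circ\wedge s_k$ depends only on $\epsilon_2,\dots,\epsilon_k$, so it is available at stage $k$.

*Stage $k$: a law with low concordance.* Let $R=(z_1,1)\setminus\bigcup_{j<k}E_j$. Define a law $Q_k$ as follows. On $R$, put $T=t_k(Z)$, let $D=\infty$ with probability $\epsilon_k$, and otherwise draw $D$ from $\mu_k$.

Then $Q_k\in\mathcal P$, $G(1\mid z)\ge\epsilon_k$ and $Q_k(T_1<T_2)=b+d$. If $T_1<T_2$ and $Z_1\in R$, then $Z_2<Z_1$, so the pair is discordant. Hence $\mathrm C(Q_k)\le(b+4\epsilon_1)/(b+d)<\gamma$. By hypothesis, we can choose $n_k>n_{k-1}$ with

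$$Q_k(\widetilde{\mathrm C}_{n_k}>\gamma)\le1/(8k).$$

*Stage $k$: a law that imitates it.* For $E\subset R$ define a law $P_{k,E}$. On $E$, put $(T,D)=(t_k(Z),\infty)$. On $R\setminus E$, put $T=1$ and draw $D$ from $\mu_k$.

Divide $(0,1)$ into $8kn_k^2$ equal intervals and select each independently with probability $\epsilon_k$. Let $E$ be the part of $R$ covered by the selected intervals. With probability at least $1-1/(8k)$, the $n_k$ sampled covariates lie in different intervals.

Given such covariates, and averaging over $E$, the individuals in $R$ behave independently. Each shows an event at $t_k(Z)$ with probability $\epsilon_k$, and is otherwise censored at a time drawn from $\mu_k$. This is exactly their observed law under $Q_k$. So the average over $E$ of $P_{k,E}(\widetilde{\mathrm C}_{n_k}>\gamma)$ is at most $1/(4k)$.

The average of $|E|$ is at most $\epsilon_k$. By Markov's inequality, applied twice, some outcome $E_k$ satisfies

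$$|E_k|\le2\epsilon_k,\qquad P_{k,E_k}(\widetilde{\mathrm C}_{n_k}>\gamma)\le1/k.$$

*The final law.* Define $P$ by putting $T=1$ and $D=D^\circ$ on $(z_1,1)\setminus\bigcup_jE_j$. Then $G(t\mid z)>0$ for all $t<1$, so $P\in\mathcal P$. One observation from $P$ can be coupled with one from $P_{k,E_k}$ so that they differ with probability at most $\sum_{j>k}|E_j|+\epsilon_{k+1}\le5\epsilon_{k+1}$. Therefore

$$P(\widetilde{\mathrm C}_{n_k}>\gamma)\le1/k+5n_k\epsilon_{k+1}\longrightarrow0.$$

Under $P$ we have $b\le B\le b+4\epsilon_1$ and $\mathrm C\ge b/(b+4\epsilon_1)$. Up to a null set, the only tied pairs with $\pi_{12}>0$ have both covariates in $(z_0,z_1]$. It follows that $B+\delta=b+d$. Finally, $b/(b+4\epsilon_1)-\gamma\to d/(b+d)$ as $\epsilon_1\to0$. Taking $\epsilon_1$ small enough proves the theorem. ∎

### A.5 Asymptotic Normality

We work on the $u$-scale of Section A.1, in the filtration that contains all $(Z_j,T_j)$ at time zero and reveals censorings as they occur. Put

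$$Y_l(u)=I_{\{\xi_l\wedge L_l\ge u\}},\qquad N_l(u)=I_{\{\xi_l\le u\wedge L_l\}},\qquad M_l=N_l-\int Y_l\,du.$$

The $M_l$ are orthogonal martingales with $d\langle M_l\rangle=Y_l\,du$. Let $W_l(u)$ be the mass of $l$ just before $u$, as in Lemma 3, if $Y_l(u)=1$, and let it be zero otherwise. Then $\sum_lW_l\le n$.

**Lemma 5.** *Assume (R1) and (R2). For each $p\ge1$ there is a constant $c_p$ with*

$$\mathbb E[W_1(u)^p]\le c_p\,e^{(p-1)u}\,\mathbb P(L_1\ge u).\tag{5}$$

*Suppose also that $m_n/n\to0$, and fix $u$ with $\mathbb P(L_1\ge u)>0$. Given $Y_1(u)=1$, the number at risk in the cell of individual 1 tends to infinity and $W_1(u)\to e^u$, both in probability.*

*Proof.* Condition on all $(Z_j,T_j)$ and on $Y_1(u)=1$. For $s\le u$, let $r(s)$ be the number of other individuals at risk in the cell of individual 1. Their censorings occur with intensity $r(s)$, and $W_1(u)=\prod(1+1/r)$ over those before $u$. The process $r$ is non-increasing and takes distinct values at distinct censorings.

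For integer $p$, the process $e^{-ps}\prod(1+p/r)$, with the product over censorings up to $s$, is a supermartingale. Moreover,

$$\prod_{r=1}^n\frac{(1+1/r)^p}{1+p/r}=\frac{(n+1)^p}{\binom{n+p}p}\le p!,$$

and every factor is at least one. So the conditional mean of $W_1(u)^p$ is at most $p!\,e^{pu}$. Jensen's inequality handles other $p$. Multiplying by $\mathbb P(Y_1(u)=1)=e^{-u}\mathbb P(L_1\ge u)$ gives (5).

At most $xm_n$ individuals at risk belong to cells with at most $x$ members at risk. By exchangeability, $\mathbb P(Y_1(u)=1,\ r(u)<x)\le xm_n/n$ for every integer $x$. Hence $\inf_{s\le u}r(s)=r(u)\to\infty$ in probability.

Finally, $\log W_1(u)$ is the sum of $\int_0^ur\log(1+1/r)\,ds$ and a martingale term with variance $\mathbb E\int_0^ur\log^2(1+1/r)\,ds$. Both integrands are read as zero when $r=0$. By bounded convergence, the first integral tends to $u$ in probability and the variance tends to zero. ∎

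*Proof of Theorem 4.* We treat both indices together, taking $k_n=0$ and $m_n=1$ for $\bullet=w$. Since $G(T_1)>0$ a.s., $\delta=0$. By the proofs of Theorems 1 and 2, $n^{-2}\sum\widehat w_{ij}I_{\{T_i<T_j\}}\to B$ a.s. It remains to study $\Sigma_n=n^{-2}\sum_{i\ne j}\widehat w_{ij}\phi_{ij}$.

*Step 1: decomposition.* Start from the uncensored statistic $n^{-2}\sum\phi_{ij}$ and apply the censorings in the order of the $\xi_l$. Weight each pair by the product of its two masses, and freeze that weight at $L_i\wedge L_j$. The final value is $\Sigma_n$.

If $l$ is censored at $u$, the vector $W$ changes by a vector $v$. Here $v_l=-W_l$, and the mass $W_l$ is shared equally among the other members of the cell at risk, if there are any. The statistic changes by

$$\frac1n\sum_iv_i\widehat a_i+\frac1{n^2}\sum_{i\ne j}\phi_{ij}v_iv_j,\qquad\widehat a_i=\frac1n\sum_{j\ne i}(\phi_{ij}+\phi_{ji})W_j.\tag{6}$$

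We have $|\widehat a_i|\le1$, and the second term is at most $4W_l^2/n^2$ in absolute value. By (5) and $\mathbb Ee^{qL_1}<\infty$,

$$\mathbb E\sum_l\int W_l^p\,dN_l=n\int\mathbb E[W_1(u)^p]\,du=O(n),\qquad1<p\le q+1.\tag{7}$$

So the second terms in (6) add up to $O_P(1/n)$.

At most $m_n$ censorings empty a cell, because a cell that has been emptied stays empty. By Hölder's inequality and (7) with $p=q+1$, their first terms add up to $O_P\big((m_n/n)^{q/(q+1)}\big)=o_P(n^{-1/2})$.

For $l$ at risk, let $\mathsf A_lx$ be the average of $x_i$ over the other members of its cell at risk, with $\mathsf A_lx=x_l$ if there are none. This operator is doubly stochastic on each cell. Put $\kappa_l=W_l(\mathsf A_l\widehat a-\widehat a_l)$. The remaining first terms in (6) add up to $n^{-1}\sum_l\int\kappa_l\,dN_l$.

Since $W$ is constant on the members of a cell at risk, $\sum_lY_l\kappa_l=0$. We may therefore replace $dN_l$ by $dM_l$. Write $a_l,a_l^\bullet$ for $a,a^\bullet$ evaluated for individual $l$. Since $\mathbb E\phi_{12}=0$, Theorem A gives

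$$\Sigma_n=\frac1n\sum_l\Big(a_l(0)+\int\kappa_l\,dM_l\Big)+o_P(n^{-1/2}).\tag{8}$$

*Step 2: the limiting integrand.* Put $\kappa_l^0(u)=e^u(a_l^\bullet-a_l)(t(u))$. By orthogonality,

$$\mathbb E\Big(n^{-1/2}\sum_l\int(\kappa_l-\kappa_l^0)\,dM_l\Big)^2=\int\mathbb E\big[Y_1(\kappa_1-\kappa_1^0)^2\big]\,du.\tag{9}$$

We have $|\kappa_1|\le2W_1$ and $|\kappa_1^0|\le2e^u$. By (5), the integrand on the right is at most a constant times $e^u\mathbb P(L_1\ge u)$, which is integrable. For fixed $u$, (5) also bounds fourth moments uniformly in $n$. So (9) tends to zero once we show that $Y_1(\kappa_1-\kappa_1^0)\to0$ in probability for each $u$.

Fix $u$ and write $t=t(u)$. Lemma 5 gives $\mathbb E|W_1-e^uY_1|\to0$. With the law of large numbers, this yields $\mathbb E|\widehat a_1-a_1(t)|\to0$. Double stochasticity and exchangeability then give

$$\mathbb E\big[Y_1|\mathsf A_1(\widehat a-a(t))|\big]\le\mathbb E\big[Y_1|\widehat a_1-a_1(t)|\big]\to0.$$

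Given the risk set and the cell labels, the $a_i(t)$ within a cell are bounded and i.i.d. with mean $\mathbb E[a(t)\mid T_1\ge t,\text{ cell}]$. The cell of individual 1 grows without bound, so $\mathsf A_1a(t)$ differs from this mean by $o_P(1)$.

For $\bullet=w$ this mean is $a^w(t)$. For $\bullet=h$ it tends to $a_1^h(t)$ by martingale convergence, and the upper limit provides a jointly measurable version of $a^h$. Thus (9) tends to zero.

*Step 3: conclusion.* By (8) and (9), $\Sigma_n$ is, up to $o_P(n^{-1/2})$, the average of the i.i.d. centred variables $a_l(0)+\int\kappa_l^0\,dM_l$. The two summands are uncorrelated, so the variance is

$$\mathbb E[a(0)^2]+\int_0^\infty e^u\,\mathbb E\big[(a-a^\bullet)^2(t(u))\,I_{\{L_1\ge u\}}\big]\,du.$$

The map $t(\cdot)$ carries $e^u\,du$ to $d(1/G)$, and $\{L_1\ge u\}=\{T_1\ge t(u)\}$. The variance therefore equals $B^2\sigma_\bullet^2$, and the central limit theorem applies. The formula for $\sigma_w^2-\sigma_h^2$ follows because $a(t)-a^h(t)$ and $a^h(t)-a^w(t)$ are orthogonal given $T_1\ge t$. ∎
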